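# Asymptotics for penalized splines in generalized additive models of proportional dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We establish asymptotic normality of the penalized spline estimator of Marx and Eilers (1998) in binomial and Poisson additive models whose number of spline coefficients may be a positive fraction of the sample size. The limit theorem of Yoshida and Naito (2012a) treats a fixed number of components. In higher dimension each estimated component is still normal at the univariate rate, but its center is distorted and its variance changes. Both are obtained from explicit state equations, and the variance is estimated consistently. We also determine exactly how many irrelevant covariates the fixed-dimensional conclusion tolerates. The answer differs between the two families.

## 1 Introduction

In a generalized additive model (GAM), a response from an exponential family has natural parameter
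$$\eta(x)=\eta_0+\eta_1(x_1)+\dots+\eta_D(x_D).$$
Marx and Eilers (1998) expand each component in $B$-splines on $K$ intervals and maximize the likelihood with a difference penalty and a small ridge penalty. Following Yoshida and Naito (2012a), we call the result the ridge corrected penalized spline estimator (RCPS).

For $D=1$, local asymptotics of spline estimators were developed by Zhou et al. (1998), Claeskens et al. (2009) and Kauermann et al. (2009). For fixed $D$, Theorem 2 of Yoshida and Naito (2012a) states that the components of the RCPS are asymptotically normal and independent, each behaving as if the others were known. Horowitz and Mammen (2004) and Yu et al. (2008) obtained oracle results for kernel methods, and Kim and Choi (2026) give simultaneous bands in additive regression. Wahl (2014) and Gregory et al. (2021) let $D$ grow in additive regression, for specially constructed estimators.

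A separate literature studies parametric models whose dimension is proportional to $n$. Sur and Candès (2019) and Zhao et al. (2022) showed that the logistic maximum likelihood estimator is then inflated when the features are Gaussian. Candès and Sur (2020) and Koriyama and Bellec (2025) found the ratio at which it ceases to exist. Lahiry and Sur (2024) treat block-dependent features in linear models. Recent non-Gaussian results include Louart (2026), under a Poincaré inequality, and Park and Lee (2026), who allow a non-Gaussian block of fixed dimension. These results do not give the law of a spline component at a point. Spline features are sparse and, once standardized, unbounded. Moreover the distortion of a component is of order one, and it has to be located to within the standard error $(K/n)^{1/2}$.

The purpose of this paper is to obtain this law. We allow $DK/n$ to converge to any value below an explicit threshold, with arbitrarily small penalties. For cubic splines with the usual number of knots, $D$ may thus be of order $n^{8/9}$. We keep $r$ dependent covariates with fixed effects and add independent covariates with weak or null effects. As a consequence of the main theorem, the fixed-dimensional conclusion survives the addition of irrelevant covariates exactly when $D=o((n/K)^{1/2})$ for binomial responses and $D=o((n/K)^{3/4})$ for Poisson responses.

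Several tools are borrowed. The leave-one-out expansion comes from El Karoui et al. (2013), El Karoui (2018) and Sur and Candès (2019). We solve the state equations by adapting the convex program of Koriyama and Bellec (2025) to additive functions. The treatment of leave-one-out averages uses ideas of Rogers and Wagner (1978) and Bayle et al. (2020). What is new is the localized central limit argument and its use to cancel third-order errors in the state equations.

Section 2 defines the estimator, and Section 3 states the results. Section 4 treats the mixed model, and Section 5 discusses limitations. The proofs are in the Appendix.

## 2 Penalized spline estimator in a GAM

### 2.1 Generalized additive spline model

Let $Z_i=(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$, with $X\in[0,1]^D$. The conditional probability function of $Y$ is proportional to $\exp\{y\eta(X)-c(\eta(X))\}$, where
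$$c(t)=n_0\log(1+e^t)\quad(\text{binomial, } n_0\ge1\text{ fixed})\qquad\text{or}\qquad c(t)=e^t\quad(\text{Poisson}).$$
We impose $E\eta_j(X_j)=0$. Let $B(x)=(B_{-p+1}(x),\dots,B_K(x))^T$ be the $B$-splines of degree $p$ with knots $k/K$, and let $\Delta_m$ be the $m$th difference matrix.

### 2.2 The ridge corrected penalized spline estimator

With $t_i=b_0+\sum_jB(X_{ij})^Tb_j$, the RCPS maximizes
$$\sum_{i=1}^n\{Y_it_i-c(t_i)\}-\frac12\sum_{j=1}^D\{\lambda_{jn}|\Delta_mb_j|^2+\gamma_n|b_j|^2\},\qquad\lambda_{jn},\gamma_n\ge0 .$$
The intercept $b_0$ is not penalized. We center the components:
$$\hat\eta_j(x)=B(x)^T\hat b_j-n^{-1}\sum_iB(X_{ij})^T\hat b_j .$$
Under the assumptions below they exist and are unique with probability tending to one. The model has dimension $d=1+D(K+p-1)$. We put
$$N=n/K,\qquad\kappa=d/n,\qquad\lambda_n=\max_j\lambda_{jn}.$$

## 3 Asymptotic theory

Fix $r\ge1$ and let $D=D_n\ge r$. Write $U=(X_1,\dots,X_r)$ and $W=(X_{r+1},\dots,X_D)$, and put
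$$\eta_U=\eta_0+\sum_{j\le r}\eta_j,\qquad\eta_W=\sum_{j>r}\eta_j,\qquad\tau^2=E\eta_W^2 .$$

The results are expressed through an *auxiliary model*. In it, $G_1$ and $G$ are independent standard normal variables, independent of $X$, and $Y$ has natural parameter $\eta_U+\tau G_1$. Let $\mathcal C_0=(-\infty,0]$, let $\mathcal C_{n_0}=[0,\infty)$ in the binomial case, and let $\mathcal C_y=\{0\}$ otherwise. Define
$$\kappa^*(\tau)=\inf_{f,\beta}E\,\mathrm{dist}^2\{f(U)+\beta G_1+G,\ \mathcal C_Y\}\in(0,1],$$
where $f$ ranges over integrable additive functions and $\beta\in\mathbb R$. This is the additive version of the threshold of Candès and Sur (2020) and Koriyama and Bellec (2025). For Bernoulli responses and $\eta=0$ it equals $1/2$.

**Assumptions**

1. $U,X_{r+1},\dots,X_D$ are independent. The density of $U$ is fixed, positive and $C^{p+2}$ on $[0,1]^r$. The densities of the other covariates lie between two fixed positive constants.
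2. $\eta_0,\dots,\eta_r$ are fixed, and all $\eta_j$ are $C^{p+2}$. For $j>r$, $\eta_j$ may depend on $n$, and $\rho_j=\|\eta_j\|_{C^{p+2}}$ satisfies $\sum_{j>r}\rho_j^2\le C$.
3. $p\ge1$, $1\le m\le p+1$, and $C^{-1}n^{1/(2p+3)}\le K\le n^{1/4}$.
4. $\lambda_n\le C\min(N,K^mN^{1/2})$ and $\gamma_n\le CN^{1/2}$. For some $\varepsilon>0$,
$$\delta_n:=\sum_{j>r}\Big(\rho_j+\frac{\lambda_n}N\Big)\Big(\rho_j^2+\frac1N\Big)+\frac{\gamma_n}N+N^{-1/2}K^{-1/4}\le n^{-\varepsilon}.$$
5. $\kappa\to\kappa_\infty$ and $\tau\to\tau_\infty$, with $0\le\kappa_\infty<\kappa^*(\tau_\infty)$.

For $\nu\ge0$, let $\psi_\nu(y,u)$ be the unique root of $\psi=y-c'(u+\nu\psi)$. With $t=u+\nu\psi$, put
$$\omega_\nu(y,u)=-\partial_u\psi_\nu(y,u)=\frac{c''(t)}{1+\nu c''(t)} .$$
In the auxiliary model, let $\psi$ and $\omega$ denote these functions at $(Y,\,f(U)+\beta G_1+\sigma G)$. Here $f=f_0+\sum_{j\le r}f_j$ with $Ef_j(X_j)=0$. The *state equations* for $(f,\beta,\sigma,\nu)$ are
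$$E[\psi\mid X_j]=0\ \ (j\le r),\qquad E[\psi G_1]=0,\qquad\nu E\omega=\kappa,\qquad\nu^2E\psi^2=\kappa\sigma^2.\tag{1}$$

**Proposition 1.** *Under the Assumptions and for large $n$, (1) has exactly one solution with $f$ bounded and $\sigma,\nu>0$. The quantities $|f_0|$, $\|f_j\|_{C^{p+2}}$, $|\beta|$, $\sigma$ and $\nu$ are bounded in $n$. The functions $E[\omega\mid U]$ and $E[\psi^2\mid U]$ lie between positive constants.*

From now on $\psi$ and $\omega$ refer to this solution. Let
$$\alpha=E[\psi\{Y-c'(\eta_U+\tau G_1)\}]/E\omega .$$
Gaussian integration by parts gives $\beta=\alpha\tau$. For a smooth $g$ let
$$b_a[g](x)=-\frac{g^{(p+1)}(x)}{K^{p+1}(p+1)!}\mathrm{Br}_{p+1}(Kx-\lfloor Kx\rfloor),$$
where $\mathrm{Br}_{p+1}$ is the Bernoulli polynomial. Define
$$\eta_j^*=f_j+b_a[f_j]\quad(j\le r),\qquad\eta_j^*=\alpha\eta_j\quad(j>r).$$
With expectations in the auxiliary model, put
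$$\Gamma_j=E[\omega B(X_j)B(X_j)^T]+\frac{\lambda_{jn}}n\Delta_m^T\Delta_m,\qquad\Omega_j=E[\psi^2B(X_j)B(X_j)^T],$$
$$V_j(x)=K^{-1}B(x)^T\Gamma_j^{-1}\Omega_j\Gamma_j^{-1}B(x).$$
By Proposition 1, $V_j(x)$ lies between positive constants.

**Theorem 1.** *Under the Assumptions there are nonrandom splines $\bar\eta_j$ such that, for every $\varepsilon>0$,*
$$\max_j\|\hat\eta_j-\bar\eta_j\|_\infty=O_P(N^{-1/2}n^\varepsilon).$$
*For $j\le r$ and fixed $x\in(0,1)$,*
$$\bar\eta_j(x)=\eta_j^*(x)+O(\delta_nn^\varepsilon).$$
*For $j>r$, uniformly in $j$ and $x$,*
$$\bar\eta_j(x)=\eta_j^*(x)+o(\rho_j+N^{-1/2}).$$

**Theorem 2.** *Under the Assumptions, for distinct indices $j_1,\dots,j_l$, with $l$ fixed, and fixed points $x_1,\dots,x_l\in(0,1)$,*
$$\sqrt{\frac nK}\left(\frac{\hat\eta_{j_k}(x_k)-\bar\eta_{j_k}(x_k)}{\sqrt{V_{j_k}(x_k)}}\right)_{k\le l}\xrightarrow{d}N_l(0,I).$$
*For $j>r$, the center $\bar\eta_j$ may be replaced by $\eta_j^*$ if $\rho_j=O(N^{-1/2})$. For $j\le r$, it may be replaced by $\eta_j^*$ if*
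$$\delta_n\le N^{-1/2}n^{-\varepsilon}\quad\text{for some }\varepsilon>0.\tag{2}$$

Condition (2) holds throughout the range $\kappa_\infty<\kappa^*$ if, for example, $\max_{j>r}\rho_j\le N^{-1/2}n^{-\varepsilon}$ and $\lambda_n+\gamma_n\le N^{1/2}n^{-\varepsilon}$.

The variance can be estimated without solving (1). Let $\hat t_i$ be the fitted natural parameters, $\hat w_i=c''(\hat t_i)$ and $\hat\psi_i=Y_i-c'(\hat t_i)$. Let $P_{ii}$ be the diagonal entries of the hat matrix of the penalized weighted least squares step at the fit. Define $\hat V_j$ as $V_j$, with
$$\hat\Gamma_j=\frac1n\sum_i\hat w_i(1-P_{ii})B(X_{ij})B(X_{ij})^T+\frac{\lambda_{jn}}n\Delta_m^T\Delta_m,\qquad\hat\Omega_j=\frac1n\sum_i\hat\psi_i^2B(X_{ij})B(X_{ij})^T .$$
The leverage factor is in the spirit of the observable adjustments of Bellec (2022).

**Corollary 1.** *Under the Assumptions, $\hat V_j(x)/V_j(x)\to1$ in probability. Hence Theorem 2 holds with $\hat V_j$ in place of $V_j$. In particular, it gives valid pointwise tests of $\eta_j=0$ for $j>r$.*

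Let $\bar w=Ec''(\eta_U)$, and let $\Pi$ be the orthogonal projection onto additive functions of $U$ in $L^2(c''(\eta_U)dP)$. By the *fixed-dimensional conclusion* we mean Theorem 2 for all $j\le r$ and all points, with center $\eta_j+b_a[\eta_j]$ and with $c''(\eta_U)$ in place of both $\omega$ and $\psi^2$.

**Corollary 2.** *Suppose that the Assumptions and (2) hold, that $\eta_j=0$ for $j>r$, that $\eta_U$ is not constant, and that $\kappa\to0$. Then, uniformly,*
$$f=\eta_U+\frac{\kappa}{2\bar w}\,\Pi\tanh(\eta_U/2)+O(\kappa^2)\qquad\text{(binomial)},$$
$$f=\eta_U-\frac{\sigma^2}2+\frac{\kappa^2}{2\bar w^2}\,\Pi e^{\eta_U}+O(\kappa^3)\qquad\text{(Poisson)}.$$
*The fixed-dimensional conclusion holds if and only if $D=o(N^{1/2})$ in the binomial case, and if and only if $D=o(N^{3/4})$ in the Poisson case.*

**Remark 1.** Take $D=r$ and $K\asymp n^{1/(2p+3)}$. The bound on $\lambda_n$ becomes $\lambda_n=O(n^{(p+m+1)/(2p+3)})$, and (2) holds when $\gamma_n\le N^{1/2}n^{-\varepsilon}$. We recover the conclusion of Theorem 2 of Yoshida and Naito (2012a) for the two families, with one more derivative and a smooth design density. Their shrinkage bias does not appear, because the penalty contributes only to the remainder at interior points.

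**Remark 2.** For $r=1$, the first equation in (1) says that $f=T_n(\eta_U)$, where $T_n$ is strictly increasing. Indeed, the mean of $\psi$ increases with the true natural parameter and decreases with $f$. By Corollary 2, $T_n$ is in general nonlinear. A strong component therefore changes shape, whereas a weak one is only multiplied by $\alpha$.

## 4 The mixed model representation

Write each component in the truncated power basis, with independent $N(0,\sigma_j^2)$ coefficients at the interior knots. These coefficients equal $K^p\Delta_{p+1}b_j/p!$. For given $\sigma_j^2$, the penalized quasi likelihood fit is therefore the estimator of Section 2 with
$$m=p+1,\qquad\gamma_n=0,\qquad\lambda_{jn}=K^{2p}/(p!\,\sigma_j)^2 .$$
Since $\gamma_n=0$ is allowed, all results of Section 3 hold for this fit whenever these $\lambda_{jn}$ satisfy Assumption 4.

## 5 Discussion

The RCPS remains pointwise normal at the univariate rate in proportional dimension, but its center is no longer the true component. The intervals from Corollary 1 cover $\bar\eta_j(x)$. We do not construct a debiased interval for a strong component.

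Three other limitations should be noted. First, the added covariates must be independent. Second, when $\kappa_\infty>0$, Assumption 4 restricts us to light penalties. Third, suppose that $D\asymp N$ and all $\rho_j\asymp N^{-1/2}$, which is the analogue of the dense signal of Sur and Candès (2019). Theorem 2 then holds with center $\bar\eta_j$. However, $\delta_n$ is at least of order $N^{-1/2}$, so for $j\le r$ we locate this center at best to within $n^\varepsilon$ standard errors.

## Appendix

We drop the subscript $n$ from $\delta_n$, $\lambda_n$ and $\gamma_n$. The constants $C$ and $\varepsilon>0$ may change from line to line. The Assumptions give
$$D\le CN,\qquad K^2/n\le n^{-1/2}\le\delta,\qquad K^{-p-1}\le CN^{-1/2},\qquad\max_{j>r}\rho_j\le n^{-\varepsilon}.$$
By Hoeffding's inequality $\eta(X)$ is sub-Gaussian, so all moments of $Y$ are bounded.

Write $T\prec a_n$, or $T=O_\prec(a_n)$, if $\|T\|_q\le C_{q,\varepsilon}n^\varepsilon a_n$ for all $q$ and $\varepsilon$, uniformly in the indices and points on which $T$ depends. Write $T=O_2(a_n)$ if this holds for $q=2$. An event is *negligible* if its probability is $O(n^{-q})$ for every $q$.

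All variables below have polynomially bounded moments, so negligible events can be ignored. For the same reason, a factor that is $\prec a_n$ can be taken out of an expectation by truncation. In particular $O_\prec(a_n)O_2(b_n)=O_2(a_nb_n)$. The relation $\prec$ is preserved by products, conditional expectations and maxima over polynomially many indices. We use the Rosenthal, Burkholder and Efron–Stein inequalities, including their moment and vector forms (see Boucheron et al., 2013).

The *blocks* are $U,X_{r+1},\dots,X_D$. For a block $S$, let $\mathcal S_S$ be the additive splines in its variables, including constants. Write $\varphi=\varphi_0+\sum_{j\in S}\varphi_j$, with $\varphi_j=B^Tb_j$ centered under the design law. The density bounds and the stability of $B$-splines (de Boor, 2001) give, for $q=1,2$,
$$\|\varphi\|_q\asymp|\varphi_0|+\sum_j\|\varphi_j\|_q,\qquad\|\varphi_j\|_q\asymp K^{-1/q}|b_j|_q,\qquad\|\varphi\|_\infty\le CK^{1/q}\|\varphi\|_q .$$

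Let $z=z(X)\in\mathbb R^d$ stack orthonormal bases of $\mathcal S_U$ (starting with the constant 1) and of the centered splines in each $X_j$, $j>r$. Then $Ezz^T=I$, the subvectors $z_S$ are independent, and $|z_S|^2\le CK$. Put $z_i=z(X_i)$.

Let $J$ be the bilinear form with
$$J(\varphi,\varphi)=n^{-1}\sum_j\{\lambda_{jn}|\Delta_mb_j|^2+\gamma\min_s|b_j-s\mathbf 1|^2\},$$
and let $\theta^TQ\theta=nJ(z^T\theta,z^T\theta)$. Then $Q$ is block diagonal and $\|Q\|\le CK(\lambda+\gamma)$. Since the intercept is free, the RCPS fit is $z^T\theta$, where $\theta$ minimizes
$$\sum_i\{c(z_i^T\theta)-Y_iz_i^T\theta\}+\theta^TQ\theta/2.\tag{3}$$
For a nonrandom weight $w$ on a block, put $\langle\varphi,\varphi'\rangle_w=E[w\varphi\varphi']+J(\varphi,\varphi')$. We call $w>0$ *regular* if $\sup w\prec1$ and $\sup w^{-1}\prec1$.

We begin with three lemmas on the design and on splines.

**Lemma 1.** *Outside a negligible event, $C^{-1}nI\le\sum_iz_iz_i^T\le CnI$.*

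*Proof.* We use the spectrum universality theorem of Brailovskaya and van Handel (2024). Let $\mathbb X$ be a fixed symmetric matrix plus a sum of independent centered symmetric matrices of norm at most $R$. Put
$$s_1^2=\|E(\mathbb X-E\mathbb X)^2\|,\qquad s_2^2=\sup_{|a|=|b|=1}E|a^*(\mathbb X-E\mathbb X)b|^2 .$$
With probability at least $1-\dim(\mathbb X)e^{-t}$, the spectrum of $\mathbb X$ is within Hausdorff distance
$$C(s_2t^{1/2}+R^{1/3}s_1^{2/3}t^{2/3}+Rt)$$
of that of the Gaussian matrix with the same mean and covariance.

Let $\mathbb Z$ have rows $z_i^T$, and take $\mathbb X=\begin{pmatrix}0&\mathbb Z\\\mathbb Z^T&\sqrt nI\end{pmatrix}$, with one summand per observation and block. Then $R\le C\sqrt K$, $s_1\le\sqrt n$ and $s_2\le2$. With $t=\log^2n$ the distance is $o(\sqrt n)$.

The eigenvalues of $\mathbb X$ are $0$ and $(\sqrt n\pm\sqrt{n+4s^2})/2$, where $s$ runs over the singular values of $\mathbb Z$. In the Gaussian model, $\mathbb Z$ has one column of ones and otherwise independent standard normal entries. As $\kappa_\infty<1$, its singular values lie in $[C^{-1}\sqrt n,C\sqrt n]$ outside a negligible event. Hence $\mathbb X$ has no eigenvalue in $[\sqrt n,(1+\varepsilon)\sqrt n]$ or above $C\sqrt n$. □

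**Lemma 2.** *Let $w$ be regular, $j\in S$ and $x\in[0,1]$. Let $k\in\mathcal S_S$ satisfy $\langle k,\varphi\rangle_w=\varphi_j(x)$ for all $\varphi\in\mathcal S_S$, and put $\Gamma=E[wB(X_j)B(X_j)^T]+\lambda_{jn}\Delta_m^T\Delta_m/n$.*

*(a) $k=k^0+k^1$ with $\|k^1\|_2\prec1$. The spline $k^0(X_j)$ equals $B(x)^T\Gamma^{-1}B(X_j)+O(n^{-10})$. Its coefficients are $\prec K$, and it is supported within distance $O_\prec(1/K)$ of $x$. In particular $\|k\|_1\prec1$.*

*(b) Let $S=\{j\}$, and let $g\in\mathcal S_S$ be nonrandom and centered. If, for some number $s$ and all $\varphi\in\mathcal S_S$, $\langle g,\varphi\rangle_w=sE\varphi+O_\prec(a_n\|\varphi\|_1)$, then $\|g\|_\infty\prec a_n$.*

*Proof.* A positive definite matrix of bounded bandwidth with spectrum in $[1/L,L]$ has inverse entries at distance $l$ from the diagonal bounded by $CLe^{-l/(CL)}$ (Demko et al., 1984). This applies to $K\Gamma$ with $L\prec1$. For $\tilde k=B(x)^T\Gamma^{-1}B(X_j)$ we have
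$$\langle\tilde k,\varphi\rangle_w-\varphi_j(x)=E[w\tilde k(\varphi-\varphi_j)]+O_\prec(\gamma K^{3/2}n^{-1}\|\varphi\|_2)\prec\|\varphi\|_2,$$
because $\|\tilde k\|_1\prec1$ and the joint density is bounded. Taking $\varphi=\tilde k-k$ gives $\|k-\tilde k\|_2\prec1$. Truncating the coefficients of $\tilde k$ at distance $L\log^2n$ gives $k^0$.

For (b), take successively $\varphi=g$, $\varphi=1$ and $\varphi=k$. These choices bound $\|g\|_2$, $s$ and $g(x)$. □

The next lemma is a quantitative form of the approximation of Barrow and Smith (1978).

**Lemma 3.** *If $\|g\|_{C^{p+2}}\le1$, there is a spline $s[g]=B^Tb$ with*
$$s[g]-g=b_a[g]+O(K^{-p-2}),\qquad|\Delta_lb|_\infty=O(K^{-l})\quad(l\le p+2).$$
*For Lipschitz $w$, $\int_0^1wb_a[g]=O(K^{-p-2})$. If $B_k$ is supported in $[0,1]$, then $\int wB_kb_a[g]=O(K^{-p-3})$.*

*Proof.* Extend $g$ to $\mathbb R$. On one knot interval, the $p+1$ active $B$-splines and the rescaled $\mathrm{Br}_{p+1}$ are linearly independent. Choose a finite signed measure on that interval which integrates one of the $B$-splines to 1 and the other $p+1$ functions to 0. Let $b_k$ be the integrals of $g$ against its translates. The bound on the differences follows.

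The map $g\mapsto s[g]$ is local and bounded. It reproduces splines and annihilates the periodic Bernoulli function. If $g$ is a polynomial of degree $p+1$, then $g+b_a[g]$ is a spline, so $s[g]=g+b_a[g]$. Taylor's formula gives the general case.

The periodic Bernoulli function integrates to zero over each knot interval. It also integrates to zero against each $B_k$ on $\mathbb R$, since the translates of $B_k$ sum to one. Freezing $wg^{(p+1)}$ locally gives the last two bounds. □

### Proof of Proposition 1

Let $\ell(y,t)=c(t)-yt-\inf_s\{c(s)-ys\}\ge0$. Generate $Y$ in the auxiliary model by a quantile transform, so that it is continuous in probability as a function of $\tau$.

Call $(a,\sigma,w)$ *feasible* if $a=f(U)+\beta G_1$ with $f$ integrable and additive, $\sigma\ge0$, and $w$ is a random variable with $\|w\|_2\le\sqrt\kappa\,\sigma$. We minimize $E\ell(Y,t)$, where $t=a+\sigma G+w$, over this convex set.

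*Step 1: existence of a bounded minimizer.* Both families satisfy $\mathrm{dist}(t,\mathcal C_y)\le C\{\ell(y,t)+1+y\}$. So every feasible triple with $E\ell(Y,t)\le E\ell(Y,0)$ has $E\,\mathrm{dist}(t,\mathcal C_Y)\le C$. On $|G_1|\le1$, the values $Y=0$ and $Y=1$ both have conditional probability at least $1/C$. Also $\mathrm{dist}(a,\mathcal C_0)+\mathrm{dist}(a,\mathcal C_1)\ge|a|$. Hence
$$\|f\|_1+|\beta|\le C(1+\sigma).$$

Suppose that $\sigma\to\infty$ along a sequence of such triples, with $n\to\infty$. Then $\mathrm{dist}(t/\sigma,\mathcal C_{Y_\infty})\to0$ almost surely along a subsequence, where $Y_\infty$ corresponds to $\tau_\infty$. By Komlós (1967), an $L^1$-bounded sequence has a subsequence whose Cesàro means, and those of every further subsequence, converge almost surely to an integrable limit. Apply this to the components of $a/\sigma$ and to $w/\sigma$. The limits satisfy
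$$a_\infty+G+w_\infty\in\mathcal C_{Y_\infty},\qquad\|w_\infty\|_2^2\le\kappa_\infty .$$
This contradicts $\kappa_\infty<\kappa^*(\tau_\infty)$.

Thus $\sigma$, $\beta$ and $\|f\|_1$ are bounded for large $n$. Komlós' theorem, convexity and Fatou's lemma now give a minimizer.

*Step 2: the equations.* If $\sigma=0$, then $t=a$ minimizes $E\ell(Y,a)$, so $t=\eta_U+\tau G_1$. Adding a small positive multiple of $G+\sqrt\kappa\,\mathrm{sign}(Y-c'(t))$ is feasible and lowers the objective. Therefore $\sigma>0$.

No representation of $t$ has slack in the constraint, since otherwise we could lower $t$ on $\{Y=0\}$. So the function $\|w-a'-(\sigma'-\sigma)G\|_2-\sqrt\kappa\sigma'$, with $a'$ square integrable, has its minimum value zero at $(a',\sigma')=(0,\sigma)$. This gives
$$E[wa']=0,\qquad E[wG]=-\kappa\sigma,\qquad Ew^2=\kappa\sigma^2.$$

Put $u=a+\sigma G$. The variable $w_\nu=\nu\psi_\nu(Y,u)$ uniquely minimizes $\ell(Y,u+w')+w'^2/(2\nu)$ pointwise in $w'$. It is in $L^2$, by comparison with $w$. Its norm increases continuously from 0 to $\infty$, the latter because of the event $Y=0$. Choose $\nu$ with $\|w_\nu\|_2=\sqrt\kappa\sigma$. Minimality forces $w=w_\nu$. Since $E[\psi G]=-\sigma E\omega$, we obtain (1).

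*Step 3: bounds and smoothness.* The variable $t$ is bounded in $L^1$, and
$$E\frac{\nu c''(t)}{1+\nu c''(t)}=\kappa\le1-\varepsilon .$$
Hence $\nu\le C$.

For almost every $x$, $E[c'(t)\mid X_j=x]=E[Y\mid X_j=x]$, and the right side stays in a compact subset of the range of $c'$. Given $X_j=x$, the variable $u-f_j(x)$ is bounded in $L^1$. As $t+\nu c'(t)\ge u$, a large $f_j(x)$ would make $t$ large in probability, which is impossible. So $f_j\le C$ for all $j$.

Consequently $c'(t)\le Y+c'(u)$ is uniformly integrable. As $t\le u+\nu Y$, a large negative $f_j(x)$ would make $E[c'(t)\mid X_j=x]$ close to zero. So $|f_j|\le C$.

Let $\Phi(h,a)=E\psi_\nu(Y,a+\beta G_1+\sigma G)$, where $Y$ has natural parameter $h+\tau G_1$. On compact sets, $\Phi$ has bounded derivatives of all orders and $\partial_a\Phi\le-1/C$, uniformly in $n$. The number $f_j(x)$ is the root in $a$ of
$$E\Big[\Phi\Big(\eta_U,\ a+f_0+\sum_{l\ne j}f_l\Big)\,\Big|\,X_j=x\Big].$$
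This function is $C^{p+2}$ in $(x,a)$, so the implicit function theorem bounds $\|f_j\|_{C^{p+2}}$. The bounds on $E[\omega\mid U]$ and $E[\psi^2\mid U]$ follow. For the lower bound on the latter, use that $\psi_\nu(1,u)-\psi_\nu(0,u)\ge1/C$ on compact sets.

*Step 4: uniqueness.* For any two quadruples write $t=a+\sigma G+\nu\psi$ and $t'=a'+\sigma'G+\nu'\psi'$. The Cauchy–Schwarz inequality gives
$$\begin{aligned}-E(\psi-\psi')(t-t')\le{}&-E(\psi-\psi')(a-a')-(\sigma-\sigma')E(\psi-\psi')G\\&-(\|\psi\|_2-\|\psi'\|_2)(\nu\|\psi\|_2-\nu'\|\psi'\|_2).\end{aligned}\tag{4}$$
A solution of (1) satisfies $E[\psi G]=-\sqrt\kappa\|\psi\|_2$ and $\nu\|\psi\|_2=\sqrt\kappa\sigma$. For two solutions the right side of (4) is therefore zero. Since $\psi=Y-c'(t)$, we get $t=t'$. Then $E[tG]=(1-\kappa)\sigma$ determines $\sigma$, and $\nu$ and $a$ follow. □

### A modified estimator and its expansions

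Let $M=(\log n)^{3/4}$. Let $\tilde c$ agree with $c$ on $[-M,M]$, with $\tilde c''=c''\circ\chi$. Here $\chi$ is smooth with bounded derivatives, equals the identity on $[-M,M]$, and has $|\chi|\le M+1$. Then $1/\tilde c''$ and all derivatives of $\tilde c$ of order at least two are bounded by $n^{o(1)}$.

Through Lemma 9, the estimator and the functions $\psi_\nu,\omega_\nu$ are defined with $\tilde c$. The law of $Y$ is unchanged. For $\nu\le n^{o(1)}$, both $\omega_\nu$ and $\partial_y\psi_\nu$ lie in $[n^{-o(1)},n^{o(1)}]$.

Let $\hat\theta$ minimize (3) with $\tilde c$, let $H$ be the Hessian there, and let $A=H^{-1}$. If the bounds of Lemma 1 fail, set $\hat\theta=0$ and $H=nI$. For a new observation $Z=(X,Y)$ define
$$\hat u=z^T\hat\theta=\sum_S\hat g_S,\qquad v=z^TAz\le n^{o(1)},\qquad\Psi=\psi_v(Y,\hat u).$$
Let $\bar g_S$ be the mean of the function $\hat g_S$ over samples, and let $\xi_S=\hat g_S-\bar g_S$. For $j\le r$, $\bar g_j$ and $\xi_j$ are the centered components of $\bar g_U$ and $\xi_U$. The subscript $-S$ means that $z_S$ is set to zero. We put $\hat g_W=\hat u_{-U}$ and $v_j=z_j^TA_{jj}z_j$ for $j>r$, where $z_j$ here is the block subvector. The symbol $E_Z$ denotes expectation over $Z$ alone.

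A superscript $(i)$ means that observation $i$ is deleted. Put $A_i=A^{(i)}$ and $\Psi_i=\Psi^{(i)}(Z_i)$. Every bound below also holds for samples with a bounded number of deletions. A statistic $T$, possibly depending on $Z$, is *stable* if $T\prec1$ and $T-T^{(i)}\prec n^{-1/2}$.

For a vector $a$ independent of $X$, Rosenthal's inequality over the blocks gives
$$z^Ta\prec|a|+\max_S\sup|z_S^Ta_S|,\qquad\sup|z_S^Ta_S|\le C\sqrt K|a_S|,\qquad|(Az)_S|\prec\sqrt K/n.\tag{5}$$
In particular $v-v_{-S}\prec1/N$.

**Lemma 4.** *We have $\|\hat g_S\|_\infty\prec1$, $\|\xi_S\|_\infty\prec N^{-1/2}$, and*
$$|\hat\theta-\hat\theta^{(i)}-\Psi_iA_iz_i|\prec n^{-1},\qquad z_k^T(\hat\theta-\hat\theta^{(i)})\prec n^{-1/2}\quad(k\ne i).$$
*Moreover $H=H^{(i)}+\hat w_iz_iz_i^T+R_i$ with $\|R_i\|\prec\sqrt n$. The statistics $\hat u$, $v$ and $\Psi$ are stable. Up to errors $O_\prec(n^{-1/2})$,*
$$\hat t_i=\hat u^{(i)}(X_i)+v^{(i)}(X_i)\Psi_i,\qquad\hat\psi_i=\Psi_i,\qquad P_{ii}=\frac{\hat w_iv^{(i)}(X_i)}{1+\hat w_iv^{(i)}(X_i)} .$$

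*Proof.* On the event of Lemma 1, the objective has Hessian at least $n^{1-o(1)}I$ everywhere, and its gradient at zero is $\prec n$. Hence $|\hat\theta|\prec1$, and
$$\|\hat g_S\|_\infty\prec\Lambda\tag{6}$$
with $\Lambda=\sqrt K$. We derive the expansions from (6) for any $1\le\Lambda\le\sqrt K$, and then improve (6) to $\Lambda=1$.

By (5), $\Psi_i\prec\Lambda$, $|A_iz_i|\prec n^{-1/2}$ and $|(A_iz_i)_S|\prec\sqrt K/n$. Suppose that $z_k^TA_iz_i\prec\mu$ for $k\ne i$. By (5) this holds with $\mu=N^{-1/2}$.

At $\hat\theta^{(i)}+\Psi_iA_iz_i$, the residual of observation $i$ is exactly $\Psi_i$. By Taylor's formula the gradient there is
$$\sum_{k\ne i}z_k\,O_\prec(\Lambda^2)\,(z_k^TA_iz_i)^2 .$$
As $\sum_{k\ne i}(z_k^TA_iz_i)^2\prec1$, Lemma 1 bounds its norm by $O_\prec(\sqrt n\Lambda^2\mu)$. Strong convexity gives
$$|\hat\theta-\hat\theta^{(i)}-\Psi_iA_iz_i|\prec\Lambda^2\mu n^{-1/2},\qquad z_k^T(\hat\theta-\hat\theta^{(i)})\prec\Lambda^2\mu,\qquad\|R_i\|\prec n\Lambda^2\mu.\tag{7}$$
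The Sherman–Morrison formula then gives $|(Az_i)_S|\prec\sqrt K/n+\Lambda^2\mu n^{-1/2}$.

Apply this last bound, with $\mu=N^{-1/2}$, to observation $k$ in the sample without $i$. Then apply (5) with $a=A_iz_k$. We get
$$z_i^TA_iz_k\prec n^{-1/2}+K/n+\Lambda^2/N\prec n^{-1/2}.$$
So (7) holds with $\mu=n^{-1/2}$, and $\hat\psi_i-\Psi_i\prec\Lambda^2n^{-1/2}$.

Let $e$ be a unit vector supported on one block. Then $e^T(\hat\theta-\hat\theta^{(i)})\prec\Lambda^2\sqrt K/n$. Its second moment given the other observations is $\prec\Lambda^4/n^2$, because $E_Z(e^TA_iz)^2=|A_ie|^2$. The Burkholder–Rosenthal inequality for the Doob martingale gives $e^T(\hat\theta-E\hat\theta)\prec\Lambda^2n^{-1/2}$. Applying this to each $B$-spline coefficient yields
$$\|\xi_S\|_\infty\prec\Lambda^2N^{-1/2}\le1 .$$

It remains to bound $\bar g_S$. The score equation is
$$n^{-1}\sum_i\hat\psi_i\varphi(X_i)=J(\hat g_S,\varphi),\qquad\varphi\in\mathcal S_S.\tag{8}$$
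Write $\hat u^{(1)}(X_1)=\bar g_S(X_1)+\Xi$, where $X_1$ now denotes the first observation. Given its coordinates in $S$, $E|\Xi|\prec1$. This uses the independence of the blocks, $|\hat\theta^{(1)}|\prec1$, and the bound on $\xi_S$.

Take expectations in (8), replace $\hat\psi_1$ by $\Psi_1$, and apply the mean value theorem between the arguments $\Xi$ and $\bar g_S+\Xi$. We obtain $\langle\bar g_S,\varphi\rangle_w\prec\|\varphi\|_1$ for a regular weight $w$. Lemma 2(a) bounds the centered components of $\bar g_S$ by $O_\prec(1)$. Its constant term is bounded by $E|\hat\theta|$. So (6) holds with $\Lambda=1$.

The remaining assertions follow from (5), (7) and the Sherman–Morrison formula. For example,
$$|v-v^{(i)}|\prec|z|^2\|R_i\|n^{-2}+(z^TA_iz_i)^2\prec n^{-1/2}.\qquad\square$$

Call a nonrandom function $F(h,u,v)$, with $u$ real or bivariate, *admissible* if it and each of its derivatives are bounded by $n^{o(1)}e^{C|h|}(1+|u|)^C$ for $0\le v\le n^{o(1)}$. Examples are expectations over $Y$, at natural parameter $h$, of polynomials in $\psi_v$, $\omega_v$, $Y-c'(h)$, $h$, $u$ and $v$.

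**Lemma 5.** *For admissible $F$, the statistic $T=E_Z[F(\eta,\hat u_{-S},v_{-S})\mid X_S=x]$ satisfies $T-ET=O_2(n^{-1/2})$.*

*Proof.* By the Efron–Stein inequality it suffices to prove $T-T^{(i)}=O_2(1/n)$. Put $\theta_i=\hat\theta-\hat\theta^{(i)}$. Taylor's formula and stability give
$$T-T^{(i)}=a^T\theta_i+\mathrm{tr}\{\Upsilon(A-A_i)\}+O_\prec(1/n),$$
where $a=E_Z[F_uz_{-S}]$ and $\Upsilon=E_Z[F_vz_{-S}z_{-S}^T]$ are computed without observation $i$. Bessel's inequality gives $|a|\prec1$, and truncation of $F_v$ gives $\|\Upsilon\|\prec1$.

For any vector $a$ that does not depend on $Z_i$ and has $|a|\prec1$, Lemma 4 gives
$$a^T\theta_i=\Psi_ia^TA_iz_i+O_\prec(1/n)=O_2(1/n).$$

Next, $A-A_i$ is the sum of a rank one matrix of norm $\prec1/n$, the matrix $-A_iR_iA_i$, and a matrix of norm $\prec n^{-2}$. Also
$$R_i=\sum_{k\ne i}\tilde c'''(z_k^T\hat\theta^{(i)})(z_k^T\theta_i)z_kz_k^T$$
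up to a matrix of norm $\prec1$. The trace is therefore $-a'^T\theta_i+O_\prec(1/n)$, with
$$a'=\sum_{k\ne i}\tilde c'''(z_k^T\hat\theta^{(i)})(z_k^TA_i\Upsilon A_iz_k)z_k .$$
The coefficients are $\prec1/n$, so $|a'|\prec1$ by Lemma 1. Since $a'$ does not depend on $Z_i$, the proof is complete. □

For a stable statistic $F=F(Z)$ and a nonrandom $\varphi$, define
$$L(\varphi)=n^{-1}\sum_i\{\varphi(X_i)F^{(i)}(Z_i)-E_Z[\varphi F^{(i)}]\}.$$
Unless stated otherwise, $F=\Psi$.

**Lemma 6.** *(a) If $\|\varphi\|_\infty\le CK\|\varphi\|_1$, then $L(\varphi)=O_2(n^{-1/2}\|\varphi\|_2)$.*

*(b) Let $\mathcal I$ be a set with $P(X\in\mathcal I)\prec1/K$. There is a second sample with the same law, whose statistics we mark by primes, such that $T-T'=O_2(K^{-1/2})$ for every stable $T$. If $\|\varphi\|_\infty\prec K$ and $\varphi$ vanishes off $\mathcal I$, then*
$$L(\varphi)=L'(\varphi)+O_2(n^{-1/2}),\qquad L'(\varphi)=n^{-1}\sum_i\{\varphi(X_i)F'(Z_i)-E_Z[\varphi F']\}.$$
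*Given the second sample, the summands of $L'$ are independent and distributed as the centered $\varphi(X)F'(Z)$. This holds jointly for several such $\varphi$.*

*Proof.* (a) Each summand $h_i$ is centered given the other observations. Hence, for $i\ne k$,
$$Eh_ih_k=E(h_i-h_i^{(k)})(h_k-h_k^{(i)})\prec\|\varphi\|_1^2/n .$$
Also $Eh_i^2\prec\|\varphi\|_2^2$.

(b) Let $O_i$ have the law of $Z$ given $X\notin\mathcal I$. Let $N_i$ and $N_i'$ be copies of the variable that equals $Z$ if $X\in\mathcal I$ and is empty otherwise. Take all of these independent. Realize $Z_i$ as $N_i$ if $N_i$ is nonempty, and as $O_i$ otherwise. Build $Z_i'$ in the same way from $N_i'$ and $O_i$. The second sample is independent of $(N_i)$, which gives the assertion on the summands.

Replacing $N_k$ by $N_k'$ changes the sample with probability $\prec1/K$, and changes a stable statistic by $O_\prec(n^{-1/2})$. The Efron–Stein inequality given $(O_i)$ yields $E(T-T')^2\prec1/K$. The same argument given also $Z$ yields
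$$E[\varphi^2(F^{(i)}-F')^2]\prec\|\varphi\|_2^2/K\prec1 .$$
So the summands of $n(L-L')$ have second moments $\prec1$. The $i$th is centered given all variables except $N_i$. As in (a), deleting observation $k$ from $F^{(i)}$ and observation $i$ from $F^{(k)}$ shows that the cross moments are $\prec1/n$. □

Let $q_S(x)$ and $w_S(x)$ be the expectations, given $X_S=x$, of $\psi_{v_{-S}}$ and $\omega_{v_{-S}}$ at $(Y,\bar g_S(x)+\hat u_{-S})$. These expectations include the sample. The weight $w_S$ is regular.

**Lemma 7.** *Let $k^0$ be as in Lemma 2, with weight $w_S$. Then*
$$\xi_j(x)=L(k^0)+O_2(n^{-1/2}),\tag{9}$$
$$E[\varphi q_S]-J(\bar g_S,\varphi)\prec n^{-1/2}\|\varphi\|_1,\qquad\varphi\in\mathcal S_S.\tag{10}$$
*For $j>r$, $\|\bar g_j\|_\infty\prec\rho_j+n^{-1/2}$. Hence $\|\hat g_j\|_\infty\prec e_j:=\rho_j+N^{-1/2}$.*

*Proof.* By Lemma 4, the left side of (8) equals $L(\varphi)+E_Z[\varphi\Psi]+O_\prec(n^{-1/2}\|\varphi\|_1)$. Replace $v$ by $v_{-S}$ and expand in $\xi_S$, each at a cost $O_\prec(1/N)$. Lemma 5 then gives
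$$E_Z[\Psi\mid X_S=x]=q_S(x)-w_S(x)\xi_S(x)+O_2(n^{-1/2}).$$
Therefore
$$\langle\xi_S,\varphi\rangle_{w_S}=L(\varphi)+E[\varphi q_S]-J(\bar g_S,\varphi)+O_2(n^{-1/2}\|\varphi\|_1).$$
Taking expectations gives (10). Taking $\varphi=k$, and using Lemma 6(a) for $k^1$, gives (9).

For $j>r$, independence gives $q_j(x)=\Phi_j(\eta_j(x),\bar g_j(x))$. Here $\Phi_j(h,a)=E\psi_{v_{-j}}(Y,a+\hat u_{-j})$, where $Y$ has natural parameter $\eta-\eta_j+h$. Thus
$$q_j=\Phi_j(0,0)-w\bar g_j+O_\prec(\rho_j)$$
with a regular $w$. Apply (10) and Lemma 2(b). □

Let $(\zeta_1,\zeta_2)$ be centered Gaussian, independent of $U$, with the covariance matrix $\Sigma$ of $(\eta_W,\hat g_W)$. Let $\bar\nu=Ev_{-U}$. Both are averaged over the sample.

**Lemma 8.** *For admissible $F$, uniformly in $U$,*
$$E[F(\eta,(\hat g_U,\hat g_W),v)\mid U]=E[F(\eta_U+\zeta_1,(\bar g_U,\zeta_2),\bar\nu)\mid U]+O_\prec(\delta).$$

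*Proof.* Replace $v$ by $v_{-U}$. Then replace $\hat g_U$ by $\bar g_U$. The linear term in $\xi_U$ contributes $O_\prec(n^{-1/2})$, since $E\xi_U=0$ and its coefficient concentrates by Lemma 5. The quadratic term is $O_\prec(1/N)$. Next replace $v_{-U}$ by $\sum_{j>r}v_j$. Their difference has conditional second moment at most $2\,\mathrm{tr}A^2\prec1/n$.

Given the sample, the vectors $(\eta_j,\hat g_j,v_j)$, $j>r$, are independent. Their coordinates are $\prec\rho_j$, $e_j$ and $1/N$, respectively. Following Lindeberg, replace them one at a time by a Gaussian pair with the covariance of $(\eta_j,\hat g_j)$, together with the constant $E_Zv_j$. In each partial sum, the first coordinate is sub-Gaussian, the second is $\prec1$, and the third is in $[0,n^{o(1)}]$. Expansion to third order bounds the total error by $O_\prec(1)$ times
$$\sum_{j>r}\{|E_Z\hat g_j^3|+|E_Z\hat g_jv_j|+\rho_je_j^2+e_j^4\}.\tag{11}$$
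The last two terms sum to $O(\delta)$. By Lemma 7, replacing $\hat g_j$ by $\xi_j$ in the first two also costs $O_\prec(\delta)$.

A direct bound on the remaining terms would be of order $N^{-1/2}$, which is too large. Put
$$T_1=N^{3/2}E_Z\xi_j^3,\qquad T_2=N^{3/2}E_Z\xi_jv_j .$$
Lemma 4 gives $\|\hat g_j-\hat g_j^{(i)}\|_2\prec\sqrt K/n$ and, for each $x$,
$$v_j(x)-v_j^{(i)}(x)\prec Kn^{-3/2}+N^{-2}.$$
Hence $T_1$, $T_2$ and $Nv_j(x)$ are stable. Now
$$ET_1^2=\int E[\{\sqrt N\xi_j(x)\}^3T_1]\,dP_j(x),\qquad ET_2^2=\int E[\sqrt N\xi_j(x)\,Nv_j(x)T_2]\,dP_j(x).$$

For each $x$, apply (9) and Lemma 6(b) with the support of $k^0$. At a cost $O_\prec(K^{-1/2})$, we may replace $\sqrt N\xi_j(x)$ by $\sqrt NL'(k^0)\prec1$ and the stable factors by their primed versions. Given the second sample, $\sqrt NL'(k^0)$ has mean zero and third moment
$$O_\prec(N^{3/2}n^{-2}K^2)=O_\prec(N^{-1/2}).$$
Therefore $E|T_1|+E|T_2|\prec K^{-1/4}$. The remaining part of (11) has expectation $\prec DN^{-3/2}K^{-1/4}\prec\delta$.

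Finally, by Lemma 5, the conditional covariance matrix and $E_Z\sum_{j>r}v_j=E_Zv_{-U}$ are within $O_2(n^{-1/2})$ of $\Sigma$ and $\bar\nu$. Gaussian interpolation bounds the resulting change by the second derivatives of $F$ times this error. □

Let $(f,\beta,\sigma,\nu)$ be the solution in Proposition 1, and let $s^*=f_0+\sum_{j\le r}s[f_j]$. For the original $c$ we have
$$|u+\nu\psi_\nu(y,u)|\le|u|+C\nu+\log(1+y).\tag{12}$$
In the binomial case this holds because $|\psi|\le n_0$. In the Poisson case, $t=u+\nu\psi$ satisfies either $u\le t\le\log y$ or $\min(0,u-\nu)\le t\le u$.

The event $\log(1+Y)>M/3$ is negligible, by the sub-Gaussian tail of the natural parameter and the Poisson tail bound. So, in the auxiliary model, passing between $c$ and $\tilde c$ at $(f,\beta,\sigma,\nu)$ or $(s^*,\beta,\sigma,\nu)$ changes expectations given $U$ by $O(n^{-q})$ for every $q$.

Put $\mathcal R(\varphi)=E[\varphi\,\Phi(\eta_U,s^*)]-J(s^*,\varphi)$. Expand $\Phi$ about $f$, and use (1) and Lemma 3. The first term of $\mathcal R(B_k(X_j))$ is $O(K^{-p-2})$ for all $k$, and $O(K^{-p-3})$ away from the ends. The difference penalty contributes $O(\lambda n^{-1}K^{-m})$ for all $k$, and $O(\lambda n^{-1}K^{-m-1})$ away from the ends. The ridge contributes $O(\gamma/n)$. Hence
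$$\mathcal R(B_k(X_j))=\begin{cases}O(N^{-1/2}K^{-1})&\text{for all }k,\\O(\delta K^{-1})&\text{except for }O(1)\text{ indices at each end.}\end{cases}\tag{13}$$
By the Cauchy–Schwarz inequality, $|\mathcal R(\varphi)|\le C\delta\|\varphi\|_2$ on $\mathcal S_U$.

**Lemma 9.** *We have $\|\bar g_U-s^*\|_2\prec\delta$ and $\bar\nu-\nu\prec\delta$. The matrix $\Sigma$ is within $O_\prec(\delta)$ of the covariance matrix of $(\tau G_1,\beta G_1+\sigma G)$.*

*Proof.* Consider a quadruple $(g,\beta',\sigma',\nu')$, with $g\in\mathcal S_U$ and $\sigma',\nu'\ge0$, all of size $\prec1$. Let $\psi'$ be its score in the auxiliary model. Call it an *approximate solution* if
$$E[\psi'\varphi]-J(g,\varphi)\prec\delta\|\varphi\|_2\quad(\varphi\in\mathcal S_U),$$
$$E[\psi'G_1]\prec\delta,\qquad E[\psi'G]+\sqrt\kappa\|\psi'\|_2\prec\delta,\qquad\nu'\|\psi'\|_2-\sqrt\kappa\sigma'\prec\delta .$$
Always $\|\psi'\|_2\ge n^{-o(1)}$, by the lower bound on $\partial_y\psi_{\nu'}$.

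*Step 1: $(s^*,\beta,\sigma,\nu)$ is an approximate solution.* The first condition is the bound on $\mathcal R$. By Lemma 3, replacing $f$ by $s^*$ changes $E\psi G_1$, $E\psi G$ and $E\psi^2$ by $O(K^{-p-2})$. This gives the other three.

*Step 2: three identities for the estimator.* We claim that
$$E[\Psi\eta_W]\prec\delta,\qquad E[\Psi\hat g_W+v\Psi^2]\prec\delta,\qquad E[v\,\omega_v(Y,\hat u)]-\kappa\prec\delta.\tag{14}$$
For $j>r$, let $s_j$ be $s[\eta_j]$, centered. Sum (8) over $j$ with $\varphi=s_j$. The penalty term is $\prec(\lambda+\gamma)N^{-1}\sum_je_j^2\prec\delta$. So Lemma 4 gives $E[\Psi\sum_js_j]\prec\delta$. Removing block $j$ from $\eta$, $\hat u$ and $v$ changes $E_Z[\Psi\mid X]$ by $O_\prec(e_j)$. Since $\eta_j-s_j$ is centered,
$$E[\Psi(\eta_j-s_j)]\prec e_j\rho_jK^{-p-1}\prec\rho_je_j^2 .$$
This proves the first claim.

For the second, sum (8) with $\varphi=\hat g_j$, and use the following consequence of Lemma 4 and (5):
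$$\hat g_W(X_i)=\hat g_W^{(i)}(X_i)+v^{(i)}(X_i)\Psi_i+O_\prec(n^{-1/2}).$$
For the third, use Lemma 4 together with $\sum_iP_{ii}=d-\mathrm{tr}(AQ)$ and $n^{-1}\mathrm{tr}(AQ)\prec\kappa(\lambda+\gamma)/N\prec\delta$.

*Step 3: an approximate solution built from the estimator.* In the Gaussian model of Lemma 8, let $\bar\omega$, $\bar s^2$ and $\bar\chi$ be the means of $\omega_{\bar\nu}$, $\psi_{\bar\nu}^2$ and $\psi_{\bar\nu}\{Y-c'(\eta_U+\zeta_1)\}$. Lemma 8 and Gaussian integration by parts turn (14) into
$$\tau^2\bar\chi-\Sigma_{12}\bar\omega\prec\delta,\qquad\Sigma_{12}\bar\chi-\Sigma_{22}\bar\omega+\bar\nu\bar s^2\prec\delta,\qquad\bar\nu\bar\omega-\kappa\prec\delta .$$
Put
$$\beta'=\tau\bar\chi/\bar\omega,\qquad\sigma'=\sqrt\kappa\,\bar s/\bar\omega,\qquad\nu'=\kappa/\bar\omega .$$
Up to $O_\prec(\delta)$, we then have $\Sigma_{12}=\tau\beta'$, $\Sigma_{22}=\beta'^2+\sigma'^2$ and $\bar\nu=\nu'$. Replacing $(\zeta_1,\zeta_2,\bar\nu)$ by $(\tau G_1,\beta'G_1+\sigma'G,\nu')$ therefore changes admissible expectations by $O_\prec(\delta)$.

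By integration by parts, up to $O_\prec(\delta)$,
$$E[\psi'G_1]=\tau\bar\chi-\beta'\bar\omega=0,\qquad E[\psi'G]=-\sigma'\bar\omega=-\sqrt\kappa\bar s,\qquad\|\psi'\|_2=\bar s .$$
The expectation of (8) and Lemma 8 supply the condition on $\varphi$. Thus $(\bar g_U,\beta',\sigma',\nu')$ is an approximate solution. No division by $\tau$ or $\kappa$ has been made.

*Step 4: stability.* Compare the two approximate solutions, in the notation of (4). Put $T=\|t-t'\|_2$. Then $\|\psi-\psi'\|_2\prec T$.

Since $E[tG]=(1-\kappa)\sigma+O_\prec(\delta)$, we have $\sigma-\sigma'\prec T+\delta$. The last condition in the definition gives $\nu-\nu'\prec T+\delta$. The identity $t=a+\sigma G+\nu\psi$ then gives $\|a-a'\|_2\prec T+\delta$.

The left side of (4) is at least $n^{-o(1)}T^2$. On the right, the first term is at most $O_\prec(\delta\|a-a'\|_2)$, because $J$ is nonnegative. The other two cancel up to $O_\prec(\delta(T+\delta))$. Hence $T^2\prec\delta(T+\delta)$, so $T\prec\delta$. □

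### Proof of Theorem 1

Take $\bar\eta_j=\bar g_j$.

*Strong components.* By (8) and Lemmas 4, 8 and 9,
$$E[\varphi\,\Phi(\eta_U,\bar g_U)]=J(\bar g_U,\varphi)+O_\prec(\delta\|\varphi\|_1),$$
where $\Phi$ is computed with $\tilde c$. The mean value theorem gives a regular $w$ with
$$\langle\bar g_U-s^*,\varphi\rangle_w=\mathcal R(\varphi)+O_\prec(\delta\|\varphi\|_1).$$
Take $\varphi=k^0+k^1$ from Lemma 2. We have $\mathcal R(k^1)\prec\delta$. By (13), $\mathcal R(k^0)\prec N^{-1/2}$ for all $x$, and $\mathcal R(k^0)\prec\delta$ for fixed $x\in(0,1)$. Together with Lemma 3, this proves the assertion for $j\le r$. With Lemma 9 it also gives
$$\|\bar g_U-f\|_\infty\prec\delta+N^{-1/2}.\tag{15}$$

*Weak components.* For $j>r$, expand the function $\Phi_j$ from the proof of Lemma 7. Restoring block $j$ changes its first derivatives at $(0,0)$ by $O_\prec(e_j)$. By Lemmas 8 and 9 and (15), they equal $\alpha E\omega$ and $-E\omega$ up to $O(n^{-\varepsilon})$. So
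$$q_j=\Phi_j(0,0)+(E\omega)(\alpha s_j-\bar g_j)+O_\prec(n^{-\varepsilon}\rho_j+n^{-1/2}).$$
Lemma 3 and Assumption 4 give $|J(s_j,\varphi)|\le CN^{-1/2}\rho_j\|\varphi\|_1$. Now (10) and Lemma 2(b) give
$$\|\bar g_j-\alpha\eta_j\|_\infty\prec n^{-\varepsilon}\rho_j+n^{-1/2},$$
which proves the assertion for $j>r$.

*Removing the modification.* Lemmas 5 and 9 show that, with probability tending to one, $|\hat\theta_{-U}|$ and $\mathrm{tr}A=E_Zv$ are at most $C$. By Lemmas 4 and 7 and (15), with probability tending to one, simultaneously for all $i$,
$$|\hat\theta_{-U}^{(i)}|+\mathrm{tr}A_i+\|\hat g_U^{(i)}\|_\infty\le C,\qquad\max_{j>r}\|\hat g_j^{(i)}\|_\infty\le n^{-\varepsilon}.$$
For each $i$ these conditions do not involve $Z_i$. When they hold, Bernstein's inequality bounds the conditional probability of $|\hat u^{(i)}(X_i)|>M/3$ by $2e^{-M^2/C}$, which is negligible.

Resampling one block of $X_i$ changes $v^{(i)}(X_i)$ by $O_\prec(1/N)$. The moment Efron–Stein inequality therefore gives $v^{(i)}(X_i)-\mathrm{tr}A_i\prec\sqrt D/N$.

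By (12), with probability tending to one, all the roots $\hat u^{(i)}+v^{(i)}\psi_{v^{(i)}}$ computed with $c$ lie in $[-M+1,M-1]$. They are then also the roots for $\tilde c$. Lemma 4 gives $\max_i|\hat t_i|<M$. On this event $\hat\theta$ solves the score equation of (3). By Lemma 1 and strict convexity, it is the unique minimizer of (3).

*Centering.* The RCPS component differs from $\hat g_j$ by $n^{-1}\sum_i\hat g_j(X_{ij})$. The part due to $\bar g_j$ is $\prec n^{-1/2}$. The sample mean of an orthonormal basis of the centered splines has norm $\prec N^{-1/2}$. So the part due to $\xi_j$ is $\prec N^{-1/2}\|\xi_j\|_2\prec1/N$. Lemma 4 completes the proof. □

### Proof of Theorem 2

By the preceding proof it suffices to treat $\sqrt N\xi_{j_k}(x_k)$. Let $k_1^0,\dots,k_l^0$ be the corresponding kernels. Apply (9) and Lemma 6(b) with the union of their supports. This gives, jointly in $k$,
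$$\sqrt N\xi_{j_k}(x_k)=\sqrt NL'(k_k^0)+o_P(1).$$
Given the second sample, the right side is a sum of independent centered vectors. The sum of their third absolute moments is $\prec N^{-1/2}$. For $k\ne k'$, the bounded pairwise densities give $E|k_k^0k_{k'}^0|\prec1$. The conditional covariances are therefore $\prec1/K$. The conditional variances are
$$K^{-1}E_Z[(k_k^0)^2\Psi'^2]+O_\prec(1/K).$$

We next claim that, uniformly in $x$,
$$E_Z[\Psi^2\mid X_S=x]=E[\psi^2\mid X_S=x]+O_\prec(n^{-\varepsilon})+O_2(n^{-1/2}).\tag{16}$$
For $S=U$, replace $v$ by $v_{-U}$ and $\hat g_U$ by $\bar g_U$, and use Lemmas 5, 8 and 9 and (15). For $S=\{j\}$ with $j>r$, first remove block $j$ at a cost $O_\prec(e_j)$, and use the same results integrated over $U$.

The same argument proves (16) with $\omega_v(Y,\hat u)$ and $\omega$ in place of $\Psi^2$ and $\psi^2$. It also gives $w_S(x)=E[\omega\mid X_S=x]+O(n^{-\varepsilon})$. Hence the matrix $\Gamma$ of Lemma 2 satisfies $\|K\Gamma-K\Gamma_j\|=O(n^{-\varepsilon})$. The spectra of $K\Gamma_j$ and $K\Omega_j$ lie between positive constants. Thus the $k$th conditional variance is $V_{j_k}(x_k)+o_P(1)$.

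Lyapunov's theorem applies conditionally, and bounded convergence of characteristic functions removes the conditioning. The assertions on $\eta_j^*$ follow from Theorem 1. □

### Proof of Corollary 1

By Lemma 4, up to $O_\prec(n^{-1/2})$,
$$\hat\psi_i^2=\Psi_i^2,\qquad\hat w_i(1-P_{ii})=\omega_{v^{(i)}}(Y_i,\hat u^{(i)}).$$
Apply Lemma 6(a) with $\varphi=KB_kB_l$ and with $F=\Psi^2$ or $F=\omega_v(Y,\hat u)$. Combined with (16), this shows that each entry of $K(\hat\Gamma_j-\Gamma_j)$ and $K(\hat\Omega_j-\Omega_j)$ is $O_\prec(n^{-\varepsilon})+O_2(N^{-1/2})$.

These matrices are banded, with $O(K)$ nonzero entries. Their operator norms are therefore $O_2(n^{-\varepsilon}+\sqrt{K/N})=o_P(1)$. □

### Proof of Corollary 2

Here $\tau=\beta=0$, and we use the original $c$. Proposition 1 and (1) give $\nu+\sigma^2=O(\kappa)$.

For a uniformly bounded additive $f^\circ$, the mean value theorem gives
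$$E[w(f-f^\circ)\mid X_j]=E[\Phi(\eta_U,f^\circ)\mid X_j],$$
with $w$ between positive constants. Multiplying by the components of $f-f^\circ$ and integrating bounds $\|f-f^\circ\|_2$. The conditional equation then bounds each component uniformly. Thus
$$\|f-f^\circ\|_\infty\le C\max_{j\le r}\|E[\Phi(\eta_U,f^\circ)\mid X_j]\|_\infty.\tag{17}$$
The same argument shows that $\Pi$ maps continuous functions to continuous functions.

The function $\Phi$ is smooth in $(\sigma^2,\nu)$. So (17) with $f^\circ=\eta_U$ gives $f-\eta_U=O(\kappa)$. It follows that $E[\omega\mid U]$ and $E[\psi^2\mid U]$ equal $c''(\eta_U)+O(\kappa)$. By (1), both $\nu$ and $\sigma^2$ equal $\kappa/\bar w+O(\kappa^2)$.

We have $\psi_\nu(y,u)=\{y-c'(u)\}\{1-\nu c''(u)\}+O(\nu^2)$. For $a=O(\kappa)$ this gives
$$\Phi(h,h+a)=-c''(h)a-\frac{\kappa\,c'''(h)}{2\bar w}+O(\kappa^2).$$
In the binomial case $c'''/c''=-\tanh(h/2)$, and (17) gives the first expansion.

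In the Poisson case put $\psi_0=y-e^u$. Then
$$\psi_\nu=\psi_0-\nu e^u\psi_0+\nu^2\{e^{2u}\psi_0-e^u\psi_0^2/2\}+O(\nu^3).$$
The remainders have bounded expectations after division by the stated power of $\nu$. For $a=O(\kappa^2)$, the lognormal moments give
$$\Phi(h,h-\sigma^2/2+a)=-e^ha+e^{2h}(\nu\sigma^2-\nu^2/2)+O(\kappa^3).$$
Since $\nu\sigma^2-\nu^2/2=\kappa^2/(2\bar w^2)+O(\kappa^3)$, (17) gives the second expansion.

If $g$ is strictly increasing, the weighted covariance of $\Pi g(\eta_U)$ with $\eta_U$ equals that of $g(\eta_U)$ with $\eta_U$, which is positive. So neither projection in Corollary 2 is constant. Each has a centered component that is nonzero at some interior point.

Interpolation between $\|f_j-\eta_j\|_\infty\to0$ and the $C^{p+2}$ bound gives $b_a[f_j]-b_a[\eta_j]=o(N^{-1/2})$. The ratio of $V_j$ to the fixed-dimensional variance tends to one. By Theorem 2, the fixed-dimensional conclusion therefore holds exactly when $\sqrt N\kappa\to0$ in the binomial case, and $\sqrt N\kappa^2\to0$ in the Poisson case. Since $\kappa\asymp D/N$, these are the stated conditions. □

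## References

Barrow, D. L. and Smith, P. W. (1978). Asymptotic properties of best $L_2[0,1]$ approximation by splines with variable knots. *Quart. Appl. Math.* 36.

Bayle, P., Bayle, A., Janson, L. and Mackey, L. (2020). Cross-validation confidence intervals for test error. *NeurIPS* 33.

Bellec, P. C. (2022). Observable adjustments in single-index models for regularized M-estimators. arXiv:2204.06990.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Brailovskaya, T. and van Handel, R. (2024). Universality and sharp matrix concentration inequalities. *Geom. Funct. Anal.* 34. arXiv:2201.05142.

Candès, E. J. and Sur, P. (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Ann. Statist.* 48.

Claeskens, G., Krivobokova, T. and Opsomer, J. D. (2009). Asymptotic properties of penalized spline estimators. *Biometrika* 96.

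de Boor, C. (2001). *A Practical Guide to Splines*. Springer.

Demko, S., Moss, W. F. and Smith, P. W. (1984). Decay rates for inverses of band matrices. *Math. Comp.* 43.

El Karoui, N. (2018). On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. *Probab. Theory Related Fields* 170.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *Proc. Natl. Acad. Sci.* 110.

Gregory, K., Mammen, E. and Wahl, M. (2021). Statistical inference in sparse high-dimensional additive models. *Ann. Statist.* 49.

Horowitz, J. L. and Mammen, E. (2004). Nonparametric estimation of an additive model with a link function. *Ann. Statist.* 32.

Kauermann, G., Krivobokova, T. and Fahrmeir, L. (2009). Some asymptotic results on generalized penalized spline smoothing. *J. R. Stat. Soc. B* 71.

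Kim, D. and Choi, C. (2026). Simultaneous inference for additive regression. arXiv:2610.41442.

Komlós, J. (1967). A generalization of a problem of Steinhaus. *Acta Math. Acad. Sci. Hungar.* 18.

Koriyama, T. and Bellec, P. C. (2025). Phase transitions for the existence of unregularized M-estimators in single index models. arXiv:2501.03163.

Lahiry, S. and Sur, P. (2024). Universality in block dependent linear models with applications to nonparametric regression. arXiv:2401.00344.

Louart, C. (2026). A central limit theorem for regularized M-estimators. arXiv:2608.15034.

Marx, B. D. and Eilers, P. H. C. (1998). Direct generalized additive modeling with penalized likelihood. *Comput. Statist. Data Anal.* 28.

Park, S. and Lee, E. R. (2026). Single-fit inference for the realized prediction error of a logistic model with many predictors. arXiv:2611.25395.

Rogers, W. H. and Wagner, T. J. (1978). A finite sample distribution-free performance bound for local discrimination rules. *Ann. Statist.* 6.

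Sur, P. and Candès, E. J. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. *Proc. Natl. Acad. Sci.* 116.

Wahl, M. (2014). A theory of nonparametric regression in the presence of complex nuisance components. arXiv:1403.1088.

Yoshida, T. and Naito, K. (2012a). Asymptotics for penalized splines in generalized additive models. arXiv:1208.3920.

Yu, K., Park, B. U. and Mammen, E. (2008). Smooth backfitting in generalized additive models. *Ann. Statist.* 36.

Zhao, Q., Sur, P. and Candès, E. J. (2022). The asymptotic distribution of the MLE in high-dimensional logistic models: arbitrary covariance. *Bernoulli* 28.

Zhou, S., Shen, X. and Wolfe, D. A. (1998). Local asymptotics for regression splines and confidence regions. *Ann. Statist.* 26.
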